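# Extended formulations of the convex recoloring problem on a tree that are exact on $q$ colors

Claude

*Autonomous unpublished manuscript*

**Abstract** For a tree with $n$ nodes and $k$ colors, the extended formulation of Chopra et al. (Math Program 165:529–548, 2017) has size $O(nk)$ and implies every valid inequality that involves one color. We extend this result to any number $q\le k$ of colors. For every tree we give a formulation with $2^{O(\log^2(q+1))}\binom{k}{\le q}\,n$ inequalities that implies every valid inequality involving at most $q$ colors. For $q=k$ it is a complete description of size $2^{k+O(\log^2 (k+1))}n$. We also show that these sizes are nearly optimal on large trees. For $q\ge4$ and $n\ge k2^k$ there are trees on which every linear formulation of this strength has size $\binom{k}{\le q}2^{-O(\sqrt k\log k)}n$ or more. In the same range we prove lower bounds of $\Omega(k^{q-4}n)$ for fixed $q$ and $\Omega(2^kn/k)$ for a complete description. Hence, for $n\ge k2^k$, the worst-case minimum size is $\binom{k}{\le q}^{1+o(1)}n$ as $q\to\infty$.

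**Mathematics Subject Classification** 90C05 · 90C10 · 90C27 · 90C57

## 1 Introduction

Moran and Snir [14] proposed convex recoloring as a measure of how far a colored phylogenetic tree is from a perfect phylogeny. Campêlo et al. [4] began the computational study of its polytope, and Chopra et al. [6] found a compact extended formulation. We start from the latter work and keep most of its notation.

Let $T=(V,E)$ be a tree with $n$ nodes and let $\mathcal C=\{1,\dots,k\}$ be a set of colors. A *coloring* is a map $f:V\to\mathcal C\cup\{0\}$, where $0$ stands for an uncolored node. It is *good* if each nonempty class $f^{-1}(t)$, $t\in\mathcal C$, induces a subtree. Given an initial coloring $C$, a node $v$ is *retained* by $f$ if $f(v)=C(v)\ne0$.

**Problem 1.1** [Convex Recoloring (CR)] Given $T$, $C$ and weights $w:V\to\mathbb Q_{\ge0}$, find a good coloring whose retained nodes have maximum total weight.

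The problem is NP-hard already on paths [14]. Approximation algorithms for its minimization form are given in [2]. Ponta et al. [16] solve it by dynamic programming in time $O(3^kkn)$. For bounded integer weights they lower the base to $2$ by fast subset convolution, which uses subtraction.

On the polyhedral side, Chopra et al. [6] proved that their formulation is integral for a single color, a fact that goes back to Korte et al. [11]. They deduced that it dominates the exponentially many inequalities of [4], and they observed that it has fractional vertices with two colors. Campêlo et al. [5] later studied a formulation with one variable for each color and connected subgraph. Moura et al. [15] characterized the facets that involve one color and introduced the multiway and pairing inequalities, which involve several. Lin et al. [12] compare formulations on general graphs.

This raises the question of how large a formulation must be to imply *all* valid inequalities on at most $q$ colors. General methods give some upper bounds. The theorem of Kolman et al. [10] yields a complete description of size linear in $n$ for fixed $k$. The construction of Martin et al. [13], applied to the algorithm of [16], yields size $3^kk^{O(1)}n$. Using it once for each set of $q$ colors gives size $\binom kq3^qq^{O(1)}n$. The closest lower bound known to us concerns matchings. Sinha [20] showed that a $(1+\varepsilon)$-approximation of the matching polytope of $K_m$ needs $\binom{m}{\alpha/\varepsilon}$ inequalities for $2/m\le\varepsilon\le1$, where $\alpha>0$ is an unspecified constant.

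Write $\binom{k}{\le q}=\sum_{i\le q}\binom ki$, and take logarithms to base $2$. Our results are as follows.

- The CR polytope of every tree has a complete description of size $2^{k+O(\log^2(k+1))}n$. For $k=1$ this is the linear bound of [6].
- For every tree and every $q\le k$, a formulation of size $2^{O(\log^2(q+1))}\binom{k}{\le q}n$ implies all valid inequalities on at most $q$ colors. This includes those of [4, 15] on at most $q$ colors. For $q=1$ the size is $O(nk)$, as in [6].
- For $n\ge k2^k$, the worst-case minimum size over all linear formulations of this strength is $\binom{k}{\le q}^{1+o(1)}n$ as $q\to\infty$. In particular, on such large trees, the inequalities on half of the colors are almost as expensive as a complete description.
- For fixed $q\ge4$ and large $k$, size $\Omega(k^{q-4}n/\log^{q-3}k)$ is needed already for some trees with $n=k^q$ nodes.

Section 2 recalls the formulation of [6] and defines the strength that we require. Section 3 gives the complete description, and Sect. 4 derives the formulation for $q$ colors from it. Section 5 proves the lower bounds. Section 6 lists the questions that remain.

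## 2 Linear formulations for the convex recoloring problem on a tree

We first state the formulation of Chopra et al. We then isolate the property that we generalize.

### 2.1 The formulation by Chopra et al. [6]

The *incidence vector* $(x,y)$ of a coloring $f$ has $x_{ut}=1$ if $f(u)=t$, and $y_{et}=1$ if both ends of the edge $e$ have color $t$. Its other entries are $0$. Let $P(T,\mathcal C)$ be the convex hull of the incidence vectors of the good colorings. The linear relaxation in [6] is

$$\max\ \sum_{u:\,C(u)\ne0}w(u)\,x_{u,C(u)}\tag{1}$$

subject to $x,y\ge0$ and

$$\sum_{t\in\mathcal C}x_{ut}\le1\quad\text{for }u\in V,\tag{2}$$

$$\sum_{u\in V}x_{ut}-\sum_{e\in E}y_{et}\le1\quad\text{for }t\in\mathcal C,\tag{3}$$

$$y_{et}\le x_{ut}\quad\text{for }u\in e\in E,\ t\in\mathcal C.\tag{4}$$

**Theorem 2.1** (Chopra et al. [6, Theorem 3.1]) *For one color, nonnegativity together with (3) and (4) describes $P(T,\mathcal C)$.*

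### 2.2 Exactness on $q$ colors

A *formulation* is a system of linear equations and inequalities, in $(x,y)$ and possibly further variables, whose projection onto $(x,y)$ contains $P(T,\mathcal C)$. Its *size* is its number of inequalities. It is *$q$-exact* if it implies every valid inequality for $P(T,\mathcal C)$ whose nonzero coefficients belong to at most $q$ colors.

By Theorem 2.1, the formulation of [6] is $1$-exact. Its fractional vertex with two colors shows that it is not $2$-exact. A $k$-exact formulation projects onto $P(T,\mathcal C)$.

Let $s(n,k,q)$ be the minimum size of a $q$-exact formulation, maximized over all trees with $n$ nodes.

## 3 A complete description for any number of colors

As in the proof of Theorem 2.1 in [6], we pass from a dynamic program to a linear program. The usual dynamic program divides a set of colors among subtrees at each step, which costs at least $3^k$. Ours does so only for a few large parts of the tree. It scans the small parts sequentially with a short stack.

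Root $T$, and attach the root to a new parent $o$ that is always uncolored. The resulting tree has an edge set $E^+$ of size $n$. An edge $uv$ with parent $u$ *opens* the color $t\neq0$ if $f(v)=t\ne f(u)$. A coloring is good exactly when no color is opened twice.

Given $f(u)$ and $f(v)$, the *vector of the edge* $uv$ has a $1$ at $x_{v,f(v)}$ if $f(v)\ne0$. It also has a $1$ at $y_{uv,t}$ if $f(u)=f(v)=t\ne0$. The vectors of all edges add up to the incidence vector of $f$.

### 3.1 A hierarchy of pieces

A *piece* is a nonempty set $F\subseteq E^+$ that forms a subtree. Its *boundary* $\partial F$ is the set of nodes that meet both $F$ and $E^+\setminus F$. The following decomposition is of the kind used for top trees [1].

**Lemma 3.1** *A piece $F$ with $|F|\ge2$ and $|\partial F|\le2$ can be partitioned into two, three or four pieces, each with at most $2|F|/3$ edges and at most two boundary nodes. At most two of their boundary nodes lie outside $\partial F$.*

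*Proof* Let $v$ be a centroid of $F$. Each branch of $F$ at $v$ has at most $\lfloor(|F|+1)/2\rfloor\le2|F|/3$ edges. If some branch has at least $|F|/3$ edges, let it be $F'$. Otherwise add branches to $F'$ until it first has at least $|F|/3$ edges. Then $F'$ and $F\setminus F'$ satisfy the size bound, and their boundaries lie in $\partial F\cup\{v\}$.

At most one of these two pieces has three boundary nodes. If one does, let $z$ be the median of the three nodes. Each branch at $z$ contains at most one of them other than $z$. Group the branches into two or three pieces with the same property. ∎

Apply Lemma 3.1 recursively, starting from $E^+$ and ending with single edges. This gives a hierarchy of fewer than $2n$ pieces. Call a piece *large* if it has more than $3^k$ edges, and *small* otherwise.

For each $i\ge0$, the pieces whose size lies in $(3^k(3/2)^i,\,3^k(3/2)^{i+1}]$ are pairwise disjoint. Summing over $i$ shows that there are at most $3n/3^k$ large pieces. Since $(3/2)^3>3$, each piece has at most $3k$ small proper ancestors.

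### 3.2 The dynamic program

A *task* $\tau=(F,g)$ is a piece of the hierarchy with a coloring $g$ of $\partial F$. If $F$ has children $F_1,\dots,F_d$, a *refinement* of $\tau$ is obtained by extending $g$ to $\bigcup_i\partial F_i$. It consists of the induced tasks $\tau_1,\dots,\tau_d$. A task has at most $(k+1)^2$ refinements.

Put $\ell=1+3\lceil\log(k+1)\rceil$. A list of tasks is *admissible* if it has at most $\ell$ entries and, whenever a piece $F$ precedes a piece $F'$, the parent of $F'$ is a small proper ancestor of $F$. Thus a large piece can only occur alone.

A *state* is a pair $(W,L)$, where $W\subseteq\mathcal C$ is the set of colors that may still be opened and $L$ is an admissible list. A *rule* replaces a state by successor states and outputs a vector, which is zero except in (R1). In (R1)–(R4) we write $L=\tau L'$ with $\tau=(F,g)$.

- **(R0)** If $L$ is empty, stop with no successor.
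- **(R1)** If $F=\{uv\}$, choose colors of $u$ and $v$ that agree with $g$ and leave $o$ uncolored. Output the vector of the edge. If the edge opens a color $t$, require $t\in W$ and go to $(W\setminus\{t\},L')$. Otherwise go to $(W,L')$.
- **(R2)** If $F$ is small and $|F|\ge2$, choose a refinement. The successors are $(\emptyset,\tau_1),\dots,(\emptyset,\tau_d)$ and $(W,L')$.
- **(R3)** If $F$ is small and $|F|\ge2$, choose a refinement in any order. Go to $(W,\tau_1\cdots\tau_dL')$, provided this list has at most $\ell$ entries.
- **(R4)** If $F$ is large, choose a refinement and a partition of $W$ into possibly empty sets $W_1,\dots,W_d$. The successors are the states $(W_i,\tau_i)$.

All successor lists are admissible. The sum of $2|F|-1$ over the list is smaller in every successor, so the system is acyclic.

A *derivation* starts at the state $s_0=(\mathcal C,(E^+,\emptyset))$ and applies a rule to each state it produces. Its *value* is the sum of its outputs. The order used in the next proof comes from register allocation [18].

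**Lemma 3.2** *The values of the derivations are exactly the incidence vectors of the good colorings.*

*Proof* A derivation creates one task for each piece and processes each edge once by (R1). Suppose that two edges share a node $v$, and let $F$ be the smallest piece containing both. They lie in different children of $F$. So $v$ is a boundary node of these two children and of all pieces below them that contain one of the two edges. The refinements therefore give $v$ the same color at both edges. Hence the derivation defines a coloring, and its value is the incidence vector of that coloring.

By induction over the rules, the part of a derivation below $(W,L)$ opens only colors of $W$, each at most once. So the coloring is good.

Conversely, let $f$ be good. Put $\tau_F=(F,f|_{\partial F})$, and let $O(F)$ be the set of colors opened in $F$. Disjoint pieces have disjoint sets $O(F)$. Let $F$ be small, let $a=|O(F)|$, and let $(W,\tau_FL')$ be a state with $O(F)\subseteq W$ and

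$$|L'|+1+3\lceil\log(a+1)\rceil\le\ell.\tag{5}$$

We claim that the rules can process the edges of $F$ according to $f$ and leave $(W\setminus O(F),L')$ as the only unfinished state.

We use induction on $|F|$. For a single edge, apply (R1). If $|F|\ge2$ and $a=0$, apply (R2), and finish each state $(\emptyset,\tau_i)$ by induction and (R0).

If $|F|\ge2$ and $a\ge1$, then $|L'|+4\le\ell$. Apply (R3), putting last a child that opens the most colors. Every earlier child opens at most $a/2$ colors, which lowers $\lceil\log(a+1)\rceil$ by at least one. It has at most three additional tasks behind it, so (5) holds when its turn comes. The last child has no additional task behind it, so (5) holds for it too. This proves the claim.

Starting from $s_0$, apply (R4) to every large piece, with $W_i\supseteq O(F_i)$. Each remaining state has a single small task. It satisfies (5), so the claim and (R0) finish it. ∎

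### 3.3 The linear program

We follow Martin et al. [13]. Introduce a variable $\lambda_\rho\ge0$ for each rule $\rho$. Let $a_\rho$ be the output of $\rho$, and let $m_{\rho s}$ be the number of its successors equal to $s$. Consider the equations

$$\sum_{\rho\text{ applicable to }s}\lambda_\rho=\mathbf 1[s=s_0]+\sum_\rho m_{\rho s}\lambda_\rho\quad\text{for each state }s,\qquad (x,y)=\sum_\rho\lambda_\rho a_\rho.\tag{6}$$

**Theorem 3.3** *For every tree, the system (6) with $\lambda\ge0$ projects onto $P(T,\mathcal C)$. Its size is $2^{k+O(\log^2(k+1))}n$.*

*Proof* The numbers of uses of the rules in a derivation satisfy (6). By Lemma 3.2 the projection contains $P(T,\mathcal C)$.

Conversely, take a solution $\lambda$. Generate a random derivation by choosing, at each visit to a state, a rule with probability proportional to $\lambda_\rho$. By induction in topological order, the expected number of visits to $s$ is the left side of its equation in (6). In particular, a state at which this sum vanishes is never visited. The expected number of uses of $\rho$ is then $\lambda_\rho$. So $(x,y)$ is the expected value of a derivation, and it lies in $P(T,\mathcal C)$.

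The size is the number of rules. The first task of an admissible list can be chosen in at most $2n(k+1)^2$ ways. Each later piece is a child of one of at most $3k$ small ancestors of the first piece. So each later task can be chosen in at most $12k(k+1)^2$ ways. As $\ell=O(\log(k+1))$, there are $2^{k+O(\log^2(k+1))}n$ states. Each has $O(k^2)$ rules of types (R0)–(R3).

The number of rules of type (R4) is at most $(3n/3^k)(k+1)^4\,5^k\le 3(k+1)^42^kn$. ∎

## 4 A formulation that dominates all valid inequalities on $q$ colors

One could apply Theorem 3.3 to each set of $q$ colors, at a cost of about $2^q$ per set. It is cheaper to apply it to sets of $2q$ colors. Each of them costs about $4^q$, but it serves $\binom{2q}{q}$ sets at once.

**Theorem 4.1** *For every tree and $1\le q\le k$, there is a $q$-exact formulation of size*
$$2^{O(\log^2(q+1))}\binom{k}{\le q}\,n$$
*whose projection is contained in the relaxation of [6].*

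*Proof* If $2q\ge k$, then $2^k\le2\binom{k}{\le q}$, and Theorem 3.3 suffices.

Let $2q<k$ and $r=\binom{2q}{q}$. We use the standard covering argument [7]. Choose $\lceil\binom kq(\ln r)/r\rceil$ random sets of $2q$ colors. A given set of $q$ colors lies in none of them with probability at most $1/r$. Add one more set for each uncovered set. For some outcome this gives a family $\mathcal D$ that covers all sets of $q$ colors, with $|\mathcal D|\le(2+\ln r)\binom kq/r$.

For each $D\in\mathcal D$, impose the system of Theorem 3.3 for $P(T,D)$ on the variables of the colors in $D$. Add the inequalities (2).

Erasing the colors outside $D$ from a good coloring leaves a good coloring, so this is a formulation. A valid inequality on at most $q$ colors is valid for $P(T,D)$ whenever $D$ contains those colors. So the formulation is $q$-exact, and in particular it implies (3), (4) and nonnegativity.

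Its size is $n+|\mathcal D|\,4^q\,2^{O(\log^2(q+1))}n$. The bound follows from $4^q\le(2q+1)r$ and $\ln r\le2q$. ∎

## 5 Lower bounds on the size of $q$-exact formulations

All our lower bounds use one family of trees, constructed in Sect. 5.1. Sections 5.2–5.4 treat complete descriptions, small $q$ and large $q$ in turn. Throughout, $4\le q\le k$, $m=k-3$ and $[m]=\{1,\dots,m\}$.

We use the rectangle covering bound of Yannakakis [21], in its form for relaxations [3]. Take a matrix whose rows are valid inequalities on at most $q$ colors, whose columns are good colorings, and whose entries are the slacks. A *rectangle* is a submatrix with only positive entries. Then:

> If a $q$-exact formulation has size $N$, the positive entries are covered by $N+1\le2N$ rectangles.

To see this, lift each column to a solution of the formulation. By Farkas' lemma, each row is a nonnegative combination of the $N$ slack vectors and the all-ones vector. Each of these $N+1$ terms is supported on a rectangle. Also $N\ge1$, since the projection is bounded and is not a point.

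### 5.1 The trees and their inequalities

Call the three colors outside $[m]$ $\alpha$, $\beta$ and $\gamma$. Fix a nonempty family $\mathcal F$ of subsets of $[m]$. Fix also a partition of $[m]$ into nonempty *blocks* $B_1,\dots,B_d$ of size at most $b$.

A *leg* is a pendant path, whose nodes we list going outward. The tree and its initial coloring are as follows.

- The root has color $\beta$.
- For each $Z\in\mathcal F$, a *record leg* is attached to the root. It has one node of each color in $[m]\setminus Z$, then a node of color $\gamma$, then a *$\beta$-tip* of color $\beta$.
- There are $J$ *hubs* $h_1,\dots,h_J$ of color $\alpha$, adjacent to the root. For each $i$ and each $A\subseteq B_i$, a leg $(j,i,A)$ is attached to $h_j$. It has one node of each color in $A$, then an *$\alpha$-tip* of color $\alpha$, then a $\beta$-tip. The hub $h_j$ and its legs form *branch $j$*.

The root and the record legs have at most $k|\mathcal F|$ nodes, and a branch has at most $3k2^b$ nodes. Suppose that $n\ge8k\max\{|\mathcal F|,2^b\}$. Take $J=\lfloor(n-k|\mathcal F|)/(3k2^b)\rfloor$, so that

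$$J\ge\frac{n}{6k2^b}.\tag{7}$$

Attach uncolored leaves to the root to reach exactly $n$ nodes. The condition on $n$ always holds if $n\ge k2^k$.

For $j\le J$ and $Z\in\mathcal F$, define a good coloring $f_{j,Z}$ as follows. In the record leg $Z$ and in the legs $(j,i,Z\cap B_i)$, $i\le d$, the tips are uncolored and all other nodes are retained. The rest of branch $j$ gets color $\alpha$. All remaining nodes get color $\beta$.

For a real number $c$, write $c^+=\max\{c,0\}$ and $c^-=\max\{-c,0\}$.

**Lemma 5.1** *Let $j\le J$ and $Q\subseteq[m]$. Let $c(Z)=\sum_ic_i(Z\cap Q\cap B_i)$, where the $c_i$ are arbitrary rational functions on sets. There is a valid inequality on the colors $Q\cup\{\alpha,\beta,\gamma\}$ whose slack at $f_{j',Z}$ equals*
$$c(Z)^+\ \text{ if }j'=j,\qquad c(Z)^-\ \text{ if }j'\ne j.$$
*Its left side is an objective of the form (1) with $w\ge0$.*

*Proof* Let $w^1,w^2,w^3,w^4$ be the indicator functions of, respectively:

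1. the root;
2. the hubs and the nodes of color $\gamma$;
3. the $\beta$-tips;
4. the nodes whose initial color is in $Q$.

Consider a good coloring that lexicographically maximizes its retained weight under $(w^1,w^2,w^3,w^4)$.

It retains the root. Every color other than $\beta$ is therefore confined to one component of the tree minus the root. By $w^2$, it retains one hub $h_{j'}$ and the node of color $\gamma$ in one record leg $Z$.

The $\beta$-tips in branch $j'$ and in this record leg are then lost. By $w^3$, all other $\beta$-tips are retained. So all other branches and record legs have color $\beta$ throughout.

Each color of $Q$ can now be retained at most once, since it is confined to one leg. By $w^4$, each is retained exactly once. In particular, each $t\in Z\cap Q$ is retained in some leg $(j',i,A)$ with $t\in A$, and this leg loses its $\alpha$-tip.

Every coloring $f_{j',Z}$ attains the bounds used in these steps, so all of them are lexicographic maximizers.

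We now define a fifth weight function. Let $\Delta$ bound all the numbers $|c_i(S)-c_i(\emptyset)|$, and put $K=3\Delta$. For $S\subseteq Q\cap B_i$, let

$$\phi(S)=K\bigl(|S|+\mathbf 1[S\ne\emptyset]\bigr),\qquad \kappa_{j',i}(S)=\phi(S)+\mathbf 1[j'=j]\bigl(c_i(S)-c_i(\emptyset)\bigr)\ge0.$$

If sets $S_1,\dots,S_u\subseteq Q\cap B_i$ cover $S$, then

$$\sum_l\kappa_{j',i}(S_l)\ge\kappa_{j',i}(S).\tag{8}$$

This is clear if $S$ is empty or equals some $S_l$. Otherwise, pass to a minimal cover. If it has one set, the left side is at least $K(|S|+2)-\Delta$. If it has more, the left side is at least $K|S|+2(K-\Delta)$. Both quantities are at least $K(|S|+1)+\Delta$, which bounds the right side.

Define $w^5$ to be zero except at the following nodes.

- The $\alpha$-tip of the leg $(j',i,A)$ has weight $\kappa_{j',i}(A\cap Q)$.
- The hub $h_{j'}$ has weight $-\mathbf 1[j'=j]\,c(\emptyset)$ minus the total weight of the $\alpha$-tips in its branch.
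- The $\beta$-tip of the record leg $Z$ has weight $g(Z)=c(Z)^--\sum_i\phi(Z\cap Q\cap B_i)$.

Put $G=\sum_{Z\in\mathcal F}g(Z)$. By (8), a lexicographic maximizer with hub $h_{j'}$ and record leg $Z$ retains $w^5$-weight at most

$$G-g(Z)-\mathbf 1[j'=j]\,c(\emptyset)-\sum_i\kappa_{j',i}(Z\cap Q\cap B_i)=G-c(Z)^--\mathbf 1[j'=j]\,c(Z).$$

Equality holds for $f_{j',Z}$. The last expression is $G-c(Z)^+$ if $j'=j$, and $G-c(Z)^-$ otherwise. In both cases it is at most $G$.

Finally, let $w=M^4w^1+M^3w^2+M^2w^3+Mw^4+w^5$ with $M$ large. Then $w\ge0$, because $w^5$ can be negative only at hubs and $\beta$-tips. Every optimal coloring for $w$ is a lexicographic maximizer. Hence (1) is at most $G$ plus the common contribution of the first four terms. This is the required inequality. ∎

In what follows, the columns of the slack matrix are the pairs $(j,Z)$, and the rows come from Lemma 5.1. Unless stated otherwise, $\mathcal F$ consists of all subsets of $[m]$.

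### 5.2 Complete descriptions

For $q=k$ a fooling set suffices; see [8] for this method.

**Theorem 5.2** *If $k\ge4$ and $n\ge k2^k$, then $s(n,k,k)\ge 2^kn/(192k)$.*

*Proof* Take $b=1$ and $Q=[m]$, and write $\|Z\|=\sum_{t\in Z}2^t$. For $j\le J$ and $R\subseteq[m]$, define row $(j,R)$ by $c(Z)=\|R\|+\frac12-\|Z\|$. Its entry in column $(j,R)$ is positive.

Consider distinct pairs $(j,R)$ and $(j',R')$ with $\|R\|\le\|R'\|$. If $j=j'$, row $(j,R)$ vanishes in column $(j,R')$. If $j\ne j'$, row $(j',R')$ vanishes in column $(j,R)$.

So no rectangle contains two of these $J2^m$ positive entries. Thus $2N\ge J2^{k-3}$, and (7) gives the bound. ∎

By the last sentence of Lemma 5.1, this bound also applies to any formulation for this colored tree that merely has the correct optimal value for all nonnegative weights in Problem 1.1.

### 5.3 Few colors

The next count is in the spirit of the argument of Kaibel and Weltge [9] for the correlation polytope.

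**Theorem 5.3** *If $4\le q\le k$ and $n\ge k2^k$, then*
$$s(n,k,q)\ge\frac{1}{3k\,2^q}\binom{k-3}{q-3}\,n.$$
*For fixed $q$ this is $\Omega(k^{q-4}n)$.*

*Proof* Take $b=1$ and $p=q-3$. For $j\le J$ and $Q\subseteq[m]$ with $|Q|=p$, define row $(j,Q)$ by $c(Z)=|Z\cap Q|-p+\frac12$. Its entry in column $(j',Z)$ is positive exactly when

$$j'=j\ \text{ and }\ Q\subseteq Z,\qquad\text{or}\qquad j'\ne j\ \text{ and }\ Q\not\subseteq Z.\tag{9}$$

Call the entries of the first kind *special*, and denote them by $(j,Q,Z)$. There are $J\binom mp2^{m-p}$ of them.

Fix a rectangle, and let $U_j$ be the union of the sets $Q$ for which $(j,Q)$ is one of its rows. By (9), each of its columns $(j,Z)$ satisfies $U_j\subseteq Z$. Map each special entry $(j,Q,Z)$ of the rectangle to
$$Y=(Z\setminus U_j)\cup Q\subseteq Z.$$

The set $Y$ contains $Q$. By (9), it contains no $Q'$ for which $(j',Q')$ is a row of the rectangle with $j'\ne j$. So $Y$ determines $j$. It then determines $Q=Y\cap U_j$ and $Z=Y\cup U_j$.

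Hence a rectangle has at most $2^m$ special entries, and $2N\ge J\binom mp2^{-p}$. Now apply (7). ∎

For fixed $q$, the tree can be made polynomially small at the cost of a polylogarithmic factor.

**Theorem 5.4** *Fix $q\ge4$. For all sufficiently large $k$ and all $n\ge k^q$,*
$$s(n,k,q)=\Omega\bigl(k^{q-4}n/\log^{q-3}k\bigr).$$

*Proof* Let $p=q-3$, $r=\lceil p\log m\rceil$ and $\mu=m^{p+1}$. Put each subset of $[m]$ into $\mathcal F$ independently with probability $\mu2^{-m}$.

For a set of size $i\in\{0,p,r\}$, the expected number of members of $\mathcal F$ containing it is $\mu2^{-i}\ge m/2$. There are $2^{O(\log^2m)}$ such sets. By Chernoff's bound, for large $m$ we may fix $\mathcal F$ so that all these numbers are within a factor $2$ of their expectations. Then $|\mathcal F|\le2k^{q-2}$, so (7) holds with $b=1$.

Use the rows from Theorem 5.3. There are at least $J\binom mp2^{-p-1}\mu$ special entries.

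Fix a rectangle. For each $j$ that occurs in one of its special entries, let $\mathcal Q_j$ and $\mathcal Z_j$ be the sets occurring with $j$ in its rows and columns, respectively. By (9), the families $\mathcal Q_j$ are pairwise disjoint, and so are the families $\mathcal Z_j$. The rectangle has $\sum_j|\mathcal Q_j||\mathcal Z_j|$ special entries.

If $|U_j|<r$, then $|\mathcal Q_j|\le r^p$. These indices contribute at most $r^p|\mathcal F|\le2\mu r^p$. If $|U_j|\ge r$, then $|\mathcal Z_j|\le2\mu2^{-r}$. These indices contribute at most $m^p\cdot2\mu2^{-r}\le2\mu$.

Therefore $2N\ge J\binom mp\big/\bigl(2^{p+2}(r^p+1)\bigr)$, which gives the bound. ∎

### 5.4 Many colors

The factor $2^{-q}$ in Theorem 5.3 matters when $q$ is proportional to $k$. We remove it by using larger blocks and random functions $c_i$.

The *traces* of a family $\mathcal Z$ on a set $Q$ are the distinct sets $Z\cap Q$ with $Z\in\mathcal Z$. The family *shatters* $Q$ if it has $2^{|Q|}$ traces on $Q$. By the Sauer–Shelah lemma [17, 19], a family of subsets of a $b$-element set that shatters no set of size greater than $u$ has at most $\binom{b}{\le u}$ members.

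Put $\Lambda=1+(b+1)^{\log b}$.

**Lemma 5.5** *Let $\mathcal Z$ be a family of subsets of $[m]$. For $Q\subseteq[m]$ and $Z\in\mathcal Z$, let $\nu_i(Q,Z)$ be the number of traces on $Q\cap B_i$ of those members of $\mathcal Z$ that agree with $Z$ on $Q\cap(B_1\cup\dots\cup B_{i-1})$. Then*
$$\sum_{Q\subseteq[m]}\ \sum_{Z\in\mathcal Z}\ \prod_{i=1}^d2^{1-\nu_i(Q,Z)}\le2^m\Lambda^d.$$

*Proof* First let $d=1$, so that $m\le b$. Then $\nu_1(Q,Z)$ is the number $\nu(Q)$ of traces of $\mathcal Z$ on $Q$. The pairs $(Q,Z)$ with $\nu(Q)>b$ contribute at most $2^m\cdot2^m\cdot2^{-b}\le2^m$.

Group the other pairs by the symmetric difference $Y=Q\triangle Z$. The pairs with a given $Y$ correspond to the members of
$$\mathcal G=\{Q:\ \nu(Q)\le b,\ Q\triangle Y\in\mathcal Z\}.$$
Suppose that $\mathcal G$ shatters a set $I$. Then $\mathcal Z$ shatters $I$ as well, and some $Q\in\mathcal G$ contains $I$. Hence $2^{|I|}\le\nu(Q)\le b$. The Sauer–Shelah lemma gives $|\mathcal G|\le(b+1)^{\log b}$. Summing over the $2^m$ choices of $Y$ proves the case $d=1$.

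For $d>1$ we use induction. Let $\mathcal Z_1$ be the family of traces of $\mathcal Z$ on $B_1$. Fix $Q_1=Q\cap B_1$ and $Z_1=Z\cap B_1\in\mathcal Z_1$. The number $\nu_1$ is the number of traces of $\mathcal Z_1$ on $Q_1$.

For $i\ge2$, the number $\nu_i$ can only decrease if we keep just the members of $\mathcal Z$ whose trace on $B_1$ is $Z_1$. By induction, the sum of $\prod_{i\ge2}2^{1-\nu_i}$ over the remaining parts of $Q$ and $Z$ is at most $2^{m-|B_1|}\Lambda^{d-1}$. By the case $d=1$, the sum of $2^{1-\nu_1}$ over $Q_1$ and $Z_1$ is at most $2^{|B_1|}\Lambda$. ∎

**Theorem 5.6** *If $4\le q\le k$ and $n\ge k2^k$, then*
$$s(n,k,q)\ge2^{-O(\sqrt k\log k)}\binom{k}{\le q}\,n,$$
*where the implied constant is absolute.*

*Proof* Let $p=\min\{q-3,\lfloor m/2\rfloor\}$. Since $\binom{k}{\le q}\le8\binom{m}{\le q}$ and $\binom m{i+1}\le m\binom mi$, we have

$$\binom{k}{\le q}\le8k^4\binom mp.\tag{10}$$

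Take $b=\min\{m,\lceil\sqrt k\log k\rceil\}$ and $d=\lceil m/b\rceil$ blocks.

The rows are indexed by tuples $(j,Q,R,\sigma)$. Here $R\subseteq Q\subseteq[m]$, $|Q|=p$, and $\sigma=(\sigma_1,\dots,\sigma_d)$, where $\sigma_i$ assigns a sign $\pm1$ to each subset of $Q\cap B_i$. Such a row is defined by

$$c(Z)=1+\sum_{i=1}^d3^{d+1-i}\,\sigma_i(Z\cap Q\cap B_i)\,\mathbf 1[Z\cap Q\cap B_i\ne R\cap B_i].$$

If $Z\cap Q=R$, then $c(Z)=1$. Otherwise, let $B_i$ be the first block in which $Z\cap Q$ and $R$ differ. Then $c(Z)$ has the sign $\sigma_i(Z\cap Q\cap B_i)$.

For each triple $(j,Q,Z)$ with $|Q|=p$, spread one unit of mass uniformly over the entries in column $(j,Z)$ and rows $(j,Q,Z\cap Q,\sigma)$, as $\sigma$ varies. All these entries are positive. The total mass is $J\binom mp2^m$.

Fix a rectangle, and let $\mathcal Z$ be the family of sets that occur in its columns. Suppose that it contains mass from the triple $(j,Q,Z)$. A row carrying this mass vanishes in every column $(j',Z)$ with $j'\ne j$. So $Z$ determines $j$ within the rectangle.

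Now let $(j',Z')$ be a column of the rectangle with $Z'\cap Q\neq Z\cap Q$, and let $B_i$ be the first block in which these two sets differ. The row $(j,Q,Z\cap Q,\sigma)$ is positive in this column only if $\sigma_i(Z'\cap Q\cap B_i)$ is $+1$ for $j'=j$ and $-1$ for $j'\ne j$. So the columns prescribe $\nu_i(Q,Z)-1$ distinct values of $\sigma_i$, for each $i$. The rectangle therefore contains at most $\prod_i2^{1-\nu_i(Q,Z)}$ of the mass of this triple.

By Lemma 5.5, a rectangle has mass at most $2^m\Lambda^d$. Together with (7), this gives
$$2N\ge J\binom mp\Lambda^{-d}\ge\frac{n}{6k\,2^b\Lambda^d}\binom mp.$$
Finally, $b+d\log\Lambda=O(\sqrt k\log k)$, and (10) completes the proof. ∎

**Corollary 5.7** *As $q\to\infty$, uniformly over $k\ge q$ and $n\ge k2^k$,*
$$s(n,k,q)=\binom{k}{\le q}^{1+o(1)}n.$$

*Proof* Put $H=\log\binom{k}{\le q}$, and note that $H\ge q$. Theorem 4.1 gives $\log(s(n,k,q)/n)\le H+O(\log^2q)=(1+o(1))H$.

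If $q\ge k^{2/3}$, Theorem 5.6 gives the lower bound $H-O(\sqrt k\log k)=H-o(q)$.

If $q<k^{2/3}$, then $H\ge q\log(k/q)\ge\frac13q\log k$. For large $q$ we also have $q-3\le\lfloor m/2\rfloor$. Theorem 5.3 and (10) then give the lower bound $H-q-O(\log k)=(1-o(1))H$. ∎

## 6 Concluding remarks

The formulation of Chopra et al. [6] is the case $q=1$ of a family whose $q$-th member implies all valid inequalities on $q$ colors and has size close to $\binom{k}{\le q}n$. In the worst case over trees with $n\ge k2^k$ nodes, no linear formulation does substantially better as $q$ grows. For complete descriptions on such trees, the worst-case minimum size is determined up to a factor $k^{O(\log k)}$.

Some gaps remain. For fixed $q$, the exponent of $k$ lies between $q-4$ and $q$. In particular, we do not know whether size $O(nk)$ suffices for $q=2$. Our lower bounds need $n\ge k2^k$, or $n\ge k^q$ for fixed $q$, and they leave smaller trees open. They concern a single formulation that serves all weights, so they do not limit cutting-plane methods that adapt to the objective.

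We have not tested the new formulations computationally. It would be useful to know whether the factor $k^{O(\log k)}$ in Theorem 3.3 can be replaced by a polynomial.
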